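# A Short Proof of the Augmentation Theorem for Edge-Connectivity with Monotone Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be an undirected multigraph, and let $r:2^V\to Z^+$ satisfy $r(X')\ge r(X)$ whenever $\emptyset\ne X'\subseteq X$. We wish to add as few edges as possible so that at least $r(X)$ edges leave each set $\emptyset\neq X\subset V$. For functions $r$ that never take the value 1, Ishii gave a min-max formula and an $O(n^4(m+n\log n+q))$ time algorithm. Here $n=|V|$, $m$ is the number of adjacent vertex pairs, and $q$ is the time for one evaluation of $r$. We give a short, self-contained proof of both results under the same assumption. It rests on one invariant, which can be maintained through a single greedy pass of edge-splittings. The resulting algorithm runs in $O(n^5+n^3q)$ time, which is within the original bound.

*Key words:* undirected graph, connectivity augmentation, monotone requirement, edge-splitting, min-max theorem

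## 1 Introduction

Connectivity augmentation asks how many links must be added to a network to make it survive a prescribed number of failures. Watanabe and Nakamura [9] solved the problem for a uniform edge-connectivity requirement, and Frank [2] solved it for requirements between pairs of vertices.

For requirements between vertices and vertex subsets, called areas, the problem is NP-hard. Ishii and Hagiwara [5] solved it when all requirements are at least 2. Ishii [4] then treated a monotone set-function $r$ that is given by an oracle and never takes the value 1. His main theorem [4, Theorem 7] says that the optimum equals the usual subpartition bound, unless the graph has a certain property (P), in which case it is larger by one. It also gives an $O(n^4(m+n\log n+q))$ time algorithm.

The closest earlier simplification is by Grappe and Szigeti [3]. They gave a much shorter proof of the min-max theorem for the node-to-area problem, in the equivalent language of symmetric semi-monotone functions. Bernáth and Király [1] developed a general approach to edge-splitting for skew-supermodular functions. It includes a short proof of a theorem of Nutov [8] on which [4] relies.

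We prove the whole of Ishii's theorem, with property (P) in its original form and with the running time. The proof in [4] splits edges until no admissible pair remains, classifies the graphs at which this can happen, and then undoes earlier splittings. We avoid reaching such graphs. Call a component of $G$ a *unit component* if it is to receive exactly one end of a new edge. When the total number of ends is even, there are three cases.

1. If there is no unit component, a splitting can always be chosen that does not create one. This follows from a single use of the three-set inequality.
2. If there are at least two, we join them by temporary edges and apply the first case. Monotonicity shows that the temporary edges can then be deleted.
3. If there is exactly one, then either a single splitting leads to the first case, or the cuts that prevent this exhibit property (P).

Thus we do not need Nutov's theorem, the classification of unsplittable extensions, the hooking up or replacement of edges, or the intermediate property (P\*) of [4]. Apart from elementary facts on cut functions, submodularity and distinct representatives, everything used is proved below.

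Several ingredients are known. The extension method and Lemma 6 are Frank's [2]. Covering by dangerous sets and applying the three-set inequality is the classical way to prove Lovász's splitting theorem [6, 2], and this inequality is also used in [4]. Lemmas 4 and 10 are condensed versions of arguments in [4]. That paper also builds (P) from differences of dangerous sets, under a stronger hypothesis than ours, and reduces its algorithm to computations of minimum slack. Lemma 11 is due to Nagamochi [7]. Our contribution is the three-case argument above. The itemized comparison refers to [4]. We have not made a lemma-by-lemma comparison with [3], and claim no priority for individual uncrossing statements.

Section 2 fixes notation, and Section 3 gives the lower bounds and the main theorem. Section 4 derives the algorithm from two statements on edge-splitting. Section 5 proves these statements and the time bound, and Section 6 concludes.

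## 2 Problem Definition

Let $G=(V,E)$ be a multigraph with $n=|V|\ge2$, and let $Z^+$ be the set of nonnegative integers. The symbol $\subset$ denotes proper inclusion. A *cut* is a set $X$ with $\emptyset\ne X\subset V$. For disjoint sets $X$ and $Y$, let $d_G(X,Y)$ be the number of edges between them, and put $d_G(X)=d_G(X,V-X)$. Components are identified with their vertex sets. As in [4], running times treat parallel edges as one edge with an integer multiplicity.

A function $r:2^V\to Z^+$ is *monotone* if $r(X')\ge r(X)$ whenever $\emptyset\ne X'\subseteq X$.

**Problem 1** *Given $G$ and a monotone function $r$, call a set $F$ of new edges* feasible *if $d_{G+F}(X)\ge r(X)$ for all cuts $X$. Find a feasible set of minimum size.*

This size is denoted by $opt(G,r)$. Throughout the paper, $r$ is monotone and satisfies

$$r(X)\ne 1\quad\text{for all }X\subseteq V. \tag{2.1}$$

For a cut $X$, define

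$$R(X)=\max\{r(X),r(V-X)\},\qquad p(X)=\max\{0,R(X)-d_G(X)\},$$

and put $p(\emptyset)=p(V)=0$. Both functions are unchanged by complementation. A set $F$ is feasible exactly when at least $p(X)$ of its edges leave each cut $X$.

A cut $X$ has *type A* if $R(X)=r(X)$, and *type B* if $R(X)=r(V-X)$. It may have both types. Let $\mathcal B^*$ be the family of cuts $X$ of type B with $R(X)>0$. By monotonicity, a nonempty set $Z$ satisfies

$$R(Z)\ge r(Z)\ge R(X)\quad\text{if }\begin{cases}X\text{ has type A and }Z\subseteq X,\text{ or}\\ X\text{ has type B and }Z\subseteq V-X.\end{cases} \tag{2.2}$$

In particular, if $X$ and $Y$ have a common type and neither contains the other, then

$$r(X-Y)+r(Y-X)\ge R(X)+R(Y). \tag{2.3}$$

## 3 Lower Bound on the Optimal Value

A *subpartition* is a family of disjoint nonempty subsets of $V$. Let $\alpha=\alpha(G,r)$ be the maximum of $\sum_{X\in\mathcal X}p(X)$ over all subpartitions $\mathcal X$. An edge leaves at most two members of a subpartition, which gives the following bound.

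**Remark 2** $opt(G,r)\ge\lceil\alpha/2\rceil$. □

**Definition 3** ([4]) *The graph $G$ has* property (P) *if some subpartition $\mathcal X$ with $\sum_{X\in\mathcal X}p(X)=\alpha$ satisfies the following conditions, where $\mathcal X_1=\{X\in\mathcal X\mid d_G(X)=0,\ p(X)=2\}$.*

(P1) *$\alpha$ is even.*

(P2) *Some $X^*\in\mathcal X$ has $p(X^*)=1$.*

(P3) *Each $X\in\mathcal X-\mathcal X_1-\{X^*\}$ has a set $Y_X\in\mathcal B^*$ such that*

- (i) $X\cup X^*\subseteq Y_X$;
- (ii) $V-Y_X-\bigcup_{X'\in\mathcal X_1}X'\ne\emptyset$;
- (iii) $\sum_{X'\in\mathcal X,\,X'\subset Y_X}p(X')\le p(Y_X)+1$;
- (iv) *each member of $\mathcal X$ is contained in $Y_X$ or disjoint from it.*

**Lemma 4** *Property (P) implies $opt(G,r)\ge\alpha/2+1$.*

**PROOF.** Suppose that $F$ is feasible and $|F|=\alpha/2$. Then each edge of $F$ joins two different members of $\mathcal X$, and each member $X$ contains exactly $p(X)$ ends of these edges. View $F$ as a graph on $\mathcal X$. In it, $X^*$ has degree 1 and the members of $\mathcal X_1$ have degree 2. Hence there is a path from $X^*$ to some $X\in\mathcal X-\mathcal X_1-\{X^*\}$ whose internal nodes, if any, belong to $\mathcal X_1$.

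Let $Y$ be the union of $Y_X$ and these internal nodes. By (ii), $Y$ is a cut. We have $R(Y)\ge R(Y_X)$ by (2.2) applied to $V-Y$, and $d_G(Y)=d_G(Y_X)$ by (iv). So $p(Y)\ge p(Y_X)$.

Every edge of $F$ leaving $Y$ has an end in $Y_X$. By (iii) and (iv), $Y_X$ contains at most $p(Y_X)+1$ ends. Two of them, the first and last ends of the path, belong to edges inside $Y$. Thus fewer than $p(Y)$ edges of $F$ leave $Y$, a contradiction. □

The following is the main theorem of [4], with a sharper time bound.

**Theorem 5** *Let $G$ be an undirected multigraph, and let $r$ be a monotone function satisfying (2.1). Then*

$$opt(G,r)=\begin{cases}\lceil\alpha/2\rceil+1&\text{if $G$ has property (P),}\\ \lceil\alpha/2\rceil&\text{otherwise.}\end{cases}$$

*An optimal solution can be found in $O(n^5+n^3q)$ time, and hence in $O(n^4(m+n\log n+q))$ time.*

## 4 Edge-Splittings and Algorithm

### 4.1 Extensions

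For $g:V\to Z^+$, call $g(X)=\sum_{v\in X}g(v)$ the *weight* of $X$. We write

$$T=\{v\in V\mid g(v)>0\},\qquad h(X)=d_G(X)+g(X),\qquad \sigma(X)=h(X)-R(X),$$

where the *slack* $\sigma$ is defined on cuts. One may think of $g(v)$ as the number of edges between $v$ and an extra vertex.

We call $g$ an *extension* of $G$ if $\sigma(X)\ge0$, or equivalently $g(X)\ge p(X)$, for all cuts $X$. A cut $X$ is *tight* if $\sigma(X)=0$, and in that case $g(X)=p(X)$. An extension is *critical* if every vertex of $T$ lies in a tight cut.

Counting edges and weights gives the standard relations

$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y), \tag{4.1}$$

$$h(X)+h(Y)=h(X-Y)+h(Y-X)+2g(X\cap Y)+2d_G(X\cap Y,V-(X\cup Y)). \tag{4.2}$$

For three sets $X_1,X_2,X_3$, let $A_0=X_1\cap X_2\cap X_3$ and $A_i=X_i-\bigcup_{j\ne i}X_j$ for $i=1,2,3$. The *three-set inequality* is

$$\sum_{i=1}^3h(X_i)\ge\sum_{j=0}^3h(A_j)+2g(A_0). \tag{4.3}$$

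Indeed, an edge joining two different sets $A_j$ leaves exactly two of the $X_i$. An edge with just one end in $\bigcup_jA_j$ leaves at least one of them. The weight of $A_0$ is counted three times on the left, and that of each other $A_j$ once.

**Lemma 6** *Every critical extension $g$ has $g(V)=\alpha$.*

**PROOF.** Since $g(X)\ge p(X)$ for all $X$, we have $g(V)\ge\alpha$. Cover $T$ by tight cuts whose total cardinality is minimum. It suffices to show that they are disjoint, since their $p$-values then sum to $g(V)$. Suppose that two of them, $X$ and $Y$, meet. By minimality, neither contains the other.

If they have a common type or $X\cup Y=V$, then $R(X-Y)+R(Y-X)\ge R(X)+R(Y)$, by (2.3) or by the symmetry of $R$. By (4.2), $X-Y$ and $Y-X$ are tight and $g(X\cap Y)=0$. So these two sets can replace $X$ and $Y$.

Otherwise, say $X$ has type A, $Y$ has type B, and $X\cup Y\ne V$. By (2.2), $R(X\cap Y)\ge R(X)$ and $R(X\cup Y)\ge R(Y)$. By (4.1), $X\cup Y$ is tight and can replace $X$ and $Y$. Both replacements contradict minimality. □

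### 4.2 Edge-splitting theorems

To *split* a pair of distinct vertices $u,v\in T$ is to add the edge $(u,v)$ to $G$ and lower $g(u)$ and $g(v)$ by one. This lowers $h$ by 2 on the sets containing both vertices and leaves it unchanged on all other sets. The pair is *admissible* if the result is again an extension. Equivalently, no cut $X\supseteq\{u,v\}$ has $\sigma(X)\le1$.

A *unit component* is a component of $G$ of weight 1. Let $K$ denote the union of the components of weight at least 3. New edges are allowed to be loops, which count twice in the degree of their vertex and are discarded at the end.

**Theorem 7** *Let $r$ be monotone and satisfy (2.1). Let $g$ be an extension of $G$ such that $g(V)$ is even and the number of unit components is not 1. Then there is a feasible edge set in which each vertex $v$ has degree $g(v)$.*

**Theorem 8** *Let $r$ be monotone and satisfy (2.1). Let $g$ be a critical extension of $G$ such that $g(V)$ is even and there is exactly one unit component $C^*$. Write $C^*\cap T=\{u^*\}$. If no pair $\{u^*,v\}$ with $v\in T\cap K$ is admissible, then $G$ has property (P).*

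These theorems, proved in Section 5, lead to the following algorithm.

**Algorithm AUGMENT**

**Input:** A multigraph $G$ and a monotone function $r$ satisfying (2.1).

**Output:** A minimum feasible edge set.

**Step 1:** Find a critical extension $g$. Let $t$ be the number of unit components.

**Step 2:** Perform whichever of the following applies, if any.

(a) If $g(V)$ is odd, raise $g$ by one at a single vertex. Choose it in a unit component if $t$ is odd, and in $K$ if $t$ is even.

(b) If $g(V)$ is even and $t=1$, split one admissible pair $\{u^*,v\}$ with $v\in T\cap K$. If there is no such pair, raise $g(u^*)$ by two instead.

**Step 3:** Apply Theorem 7. Output the resulting edges other than loops, together with the edge added in Step 2, if any.

In (a), if $t$ is even, then $K\ne\emptyset$ by parity. After (a) the number of unit components is even, and after (b) it is zero. So Theorem 7 always applies in Step 3.

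By Lemma 6, the output has at most $\lceil\alpha/2\rceil$ edges unless $g(u^*)$ was raised by two. If it was not, then Remark 2 gives $opt(G,r)=\lceil\alpha/2\rceil$, and (P) fails by Lemma 4. If it was, then the output has at most $\alpha/2+1$ edges, (P) holds by Theorem 8, and Lemma 4 gives $opt(G,r)=\alpha/2+1$. Thus Theorem 5 follows from Theorems 7 and 8 and the time analysis below.

## 5 Correctness of Algorithm AUGMENT

### 5.1 Proof of Theorem 7

Call an extension *good* if $g(V)$ is even and there is no unit component. A good extension satisfies

$$h(Z)\ge2\quad\text{whenever }g(Z)>0, \tag{5.1}$$

because a set $Z$ with $g(Z)=1$ and $d_G(Z)=0$ contains a unit component. To preserve (5.1) along with the requirements, we widen the usual notion of a dangerous set. Put $k(X)=\max\{R(X),2\}$, and call a cut $X$ *dangerous* if $h(X)\le k(X)+1$.

**Lemma 9** *Let $g$ be a good extension with $g(V)\ge4$ and $|T|\ge2$. Then some pair of distinct vertices of $T$ is contained in no dangerous cut.*

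**PROOF.** Every dangerous cut $X$ satisfies $h(V-X)\ge k(X)$. This is clear if $k(X)=R(X)$. Otherwise $k(X)=2$ and $g(X)\le3<g(V)$, so it follows from (5.1). Hence $h(X)\le h(V-X)+1$, that is, $g(X)\le g(V-X)+1$. Since $g(V)$ is even,

$$g(X)\le g(V)/2. \tag{5.2}$$

Suppose that the lemma is false, and fix $u\in T$. Then the dangerous cuts containing $u$ cover $T$. Take a minimal subfamily that covers $T$. By (5.2), the union of one or two members has weight less than $g(V)$, as they share $u$. So there are three distinct members $X_1,X_2,X_3$. All four sets $A_j$ in (4.3) meet $T$: the set $A_0$ contains $u$, and the others meet $T$ by minimality.

Let $I_i=\{0,i\}$ if $X_i$ has type A, and $I_i=\{1,2,3\}-\{i\}$ otherwise. By (2.2) and (5.1),

$$h(A_j)\ge k(X_i)\quad\text{for both }j\in I_i.$$

The sets $I_1,I_2,I_3$ are three different two-element sets, so they have distinct representatives. For the fourth index $j$, we have $h(A_j)\ge2$ by (5.1). Now (4.3) gives

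$$\sum_{i=1}^3k(X_i)+3\ \ge\ \sum_{i=1}^3h(X_i)\ \ge\ \sum_{i=1}^3k(X_i)+2+2g(u),$$

a contradiction. □

**PROOF of Theorem 7.** First suppose that there is no unit component, so that $g$ is good. Go through the pairs of distinct vertices once. Split each pair repeatedly, for as long as both vertices are in $T$ and the splitting keeps the extension good.

If we stop splitting $\{u,v\}$ while both vertices are still in $T$, then they lie in a common dangerous cut. This is clear if the pair is not admissible. Otherwise one more splitting would create a unit component $C$, which is a cut by parity. That splitting would make $h(C)=1$. By (5.1), the current value of $h(C)$ is therefore 3, and $u,v\in C$. So $C$ is the required cut.

Dangerous cuts remain dangerous, since $h$ never increases. By Lemma 9, at the end of the pass we have $g(V)\le2$ or $|T|\le1$. The remaining weights are then the degrees of a single edge or of a possibly empty set of loops at one vertex. In either case, exactly $\min\{g(X),g(V-X)\}$ of these edges leave each cut $X$. Since $g$ is an extension of the current graph, adding them completes a feasible set with the required degrees.

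Now suppose that there are at least two unit components. Join them into one component by temporary edges, and call the resulting graph $G'$. Then $g$ is a good extension of $G'$. The first case gives a set $F$ with degrees $g$ that is feasible for $G'$. We show that $F$ is feasible for $G$.

If not, let $X$ be an inclusion-minimal cut with $d_{G+F}(X)<r(X)$. Then $r(X)\ge2$ by (2.1). Some temporary edge leaves $X$, so $X$ meets a unit component $C$ of $G$. Exactly one end of an edge of $F$ lies in $C$. If $X\subseteq C$, then $d_{G+F}(X)=d_G(X)+g(X)\ge r(X)$, a contradiction. Otherwise $X\cap C$ and $X-C$ are smaller cuts, joined by at most one edge of $G+F$. By minimality and monotonicity,

$$d_{G+F}(X)\ge r(X\cap C)+r(X-C)-2\ge2r(X)-2\ge r(X),$$

again a contradiction. □

### 5.2 Proof of Theorem 8

**Lemma 10** *Let $g$ be an extension of $G$.*

(i) *A cut $X$ of type A with $\sigma(X)\le1$ and $R(X)>0$ is contained in one component of $G$.*

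(ii) *Let $X$ and $Y$ be cuts of a common type, neither containing the other, with $g(X\cap Y)>0$. Then $\sigma(X)+\sigma(Y)\ge2$. If equality holds, then $g(X\cap Y)=1$, no edge joins $X\cap Y$ to $V-(X\cup Y)$, and $X-Y$ is a tight cut of type A.*

**PROOF.** (i) Otherwise some component $C$ has $X\cap C\neq\emptyset\ne X-C$. By (2.2) and (2.1), $h(X)=h(X\cap C)+h(X-C)\ge2R(X)\ge R(X)+2$, a contradiction.

(ii) By (4.2) and (2.3), $\sigma(X)+\sigma(Y)$ is at least

$$(h-r)(X-Y)+(h-r)(Y-X)+2g(X\cap Y)+2d_G(X\cap Y,V-(X\cup Y)).$$

All the assertions follow, since $h\ge R\ge r$ on cuts. □

**PROOF of Theorem 8.** Call a component of weight 2 a *link*. By parity, $K\ne\emptyset$, so $g(K)\ge3$.

Consider the cuts $Y$ with $\sigma(Y)\le1$ that contain $u^*$ and meet $T\cap K$. Each has $R(Y)\ge h(Y)-1>0$ and meets two components. So it belongs to $\mathcal B^*$ by Lemma 10(i). Let $Y_1,\dots,Y_\ell$ be the inclusion-maximal such cuts. By hypothesis, they cover $T\cap K$.

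*There are at least two of them.* If $\ell=1$, then $g(Y_1)\ge4$. From $h(V-Y_1)\ge R(Y_1)\ge h(Y_1)-1$ we get $g(V-Y_1)>0$. So some link $D$ is not contained in $Y_1$. By (2.2),

$$R(Y_1)\le h(D-Y_1)\le d_G(Y_1)+2\le h(Y_1)-2,$$

contrary to $\sigma(Y_1)\le1$.

*Tight cuts covering $T\cap K$.* For $i\ne j$, Lemma 10(ii) holds with equality for $Y_i$ and $Y_j$. Hence $g(Y_i\cap Y_j)=1$, and $Y_i-Y_j$ is a tight cut of type A containing $(T\cap Y_i)-\{u^*\}$. It meets $T\cap K$, so Lemma 10(i) gives

$$Y_i-Y_j\subseteq K. \tag{5.3}$$

For fixed $i$, the tight cuts $Y_i-Y_j$ with $j\ne i$ share a vertex of $T$. They form a chain by Lemma 10(ii). Let $Z_i$ be the smallest. Then $Z_i$ is tight, contains $(T\cap Y_i)-\{u^*\}$, and is disjoint from every $Y_j$ with $j\ne i$.

*The links.* Let $D$ be a component outside $K$. By (5.3), $D\cap Y_i$ does not depend on $i$. No edge joins $Y_1\cap Y_2$ to $V-(Y_1\cup Y_2)$, so $D$ is contained in all the $Y_i$ or is disjoint from all of them. The former holds for $C^*$. The latter holds for each link, because $g(Y_1\cap Y_2)=1$. Each link $D$ is therefore tight, since (2.2) and (2.1) give $2=h(D)\ge R(D)\ge R(Y_1)\ge2$.

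*The vertex $u^*$.* As $g$ is critical, some tight cut $X^*$ contains $u^*$. We claim that $X^*\subseteq Y_i$ for all $i$. If $X^*$ has type A, then $X^*\subseteq C^*\subseteq Y_i$ by Lemma 10(i). If it has type B, then one of $X^*$ and $Y_i$ contains the other by Lemma 10(ii), and the maximality of $Y_i$ gives the claim. In particular, $p(X^*)=g(X^*)=1$.

Let $\mathcal X$ consist of $X^*$, $Z_1,\dots,Z_\ell$ and the links. These are disjoint tight cuts covering $T$. By Lemma 6, their $p$-values sum to $g(V)=\alpha$, and (P1) and (P2) hold. The family $\mathcal X_1$ consists exactly of the links, since $d_G(Z_i)=0$ would imply $p(Z_i)\ge3$ by (5.3).

For (P3), take $Y_{Z_i}=Y_i$. This cut contains $X^*$ and $Z_i$ and avoids all other members of $\mathcal X$, which gives (i) and (iv). Any $Z_j$ with $j\neq i$ shows (ii). Finally, $p(X^*)+p(Z_i)=g(Y_i)\le p(Y_i)+1$ gives (iii). □

### 5.3 Running time

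All steps reduce to computing the minimum slack $\mu=\min\{\sigma(X)\mid X\text{ is a cut}\}$, for a function $g$ that need not be an extension. We use Nagamochi's minimum degree ordering, and include a proof of its basic property.

**Lemma 11** ([7]) *Let $f$ be a submodular function on the subsets of a set $U$ of size $s\ge2$, with $f(X)=f(U-X)$ for all $X$. Order $U$ as $v_1,\dots,v_s$ so that, with $U_i=\{v_1,\dots,v_i\}$, each $v_{i+1}$ minimizes $f(v)+f(U_i\cup\{v\})$ over $v\in U-U_i$. Then every set $X$ containing exactly one of $v_{s-1},v_s$ has an element $x$ with $f(x)\le f(X)$.*

**PROOF.** For $X\subseteq U-U_i$, put $f_i(X)=f(X)+f(U_i\cup X)$. Then $f_i(X)=f_i(U-U_i-X)$. We prove the assertion for $f_i$ and subsets of $U-U_i$, by downward induction on $i$. For $i=s-2$ the set $X$ is a singleton. The case $i=0$ is the lemma, since $f_0=2f$.

Let $i<s-2$. If $v_{i+1}\notin X$, take the element $x$ given by the case $i+1$. Submodularity yields

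$$f_i(X)-f_i(x)\ge f_{i+1}(X)-f_{i+1}(x)\ge0.$$

If $v_{i+1}\in X$, apply this argument to $X'=U-U_i-X$. It gives an element $x'\in X'$ with $f_i(X)=f_i(X')\ge f_i(x')\ge f_i(v_{i+1})$. □

**Lemma 12** *For any multigraph $G$ on $V$ and any $g:V\to Z^+$, the value $\mu$ can be computed in $O(n^3+nq)$ time.*

**PROOF.** Let $f(X)=d_G(X)+\min\{g(X),g(V-X)\}$. Then $\mu$ is the minimum of $f(X)-r(X)$ over all cuts. The function $f$ is symmetric. It is submodular because its second term is a concave function of $g(X)$ and $g\ge0$.

Start with the partition of $V$ into singletons. While there are at least three classes, order them as in Lemma 11 and merge the last two. At most $2n-2$ classes ever appear, and all are cuts.

Any cut $X$ either is one of the two final classes, or stops being a union of classes at some merge. In the latter case, Lemma 11 gives a class $Z\subseteq X$ with $f(Z)\le f(X)$, and monotonicity gives $r(Z)\ge r(X)$. So the minimum of $f-r$ is attained at a class, and $O(n)$ evaluations of $r$ suffice.

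Keep the weights and degrees of the classes and the matrix of edge multiplicities between them. During an ordering, update $g(U_i)$, $d_G(U_i)$ and all the values $d_G(v,U_i)$ in $O(n)$ time per step. Each required value of $f$ then takes constant time. Thus each of the fewer than $n$ orderings takes $O(n^2)$ time. □

In Step 1, start from the extension in which every vertex has weight $\max_{u\in V}r(\{u\})$. For each $v$ in turn, set $g(v)=0$, compute $\mu$, and reset $g(v)=\max\{0,-\mu\}$. Only cuts containing $v$ can have had negative slack, so this is the least value that restores an extension. If it is positive, then $v$ lies in a tight cut, which remains tight as other weights are lowered. Hence $n$ computations of $\mu$ give a critical extension.

Step 2 tests fewer than $n$ pairs, each by one computation of $\mu$.

Step 3 is the pass described in the proof of Theorem 7. For a pair $\{u,v\}$, compute $\mu$ for the result of $\delta_0=\min\{g(u),g(v)\}$ splittings. The largest number of splittings that preserves an extension is

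$$\delta_1=\delta_0-\lceil\max\{0,-\mu\}/2\rceil.$$

A unit component can first appear only at the last of these, since it contains both $u$ and $v$ and has weight 1. So we split the pair $\delta_1-1$ times if $\delta_1$ splittings would create a unit component, and $\delta_1$ times otherwise. This check takes $O(n^2)$ time.

The algorithm therefore computes $\mu$ a total of $O(n^2)$ times and runs in $O(n^5+n^3q)$ time. This completes the proof of Theorem 5. □

## 6 Concluding Remarks

For monotone requirements that avoid the value 1, an extension of even weight can fail to be realized by a feasible edge set only if it has exactly one unit component. Property (P) describes when this obstruction costs an extra edge, and Steps 1 and 2 decide it in $O(n^4+n^2q)$ time.

Lemma 9 and the first case of Theorem 7 do not use (2.1). Hence, for an arbitrary monotone function, every extension of even weight without unit components is the degree sequence of a feasible edge set, with loops allowed. The assumption that $r$ avoids the value 1 is needed only to handle unit components.
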